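# The Limits of Row–Column Dropout in Federated LoRA: Sharp Risk Bounds for Linearized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLoDrop fine-tunes a low-rank adapter on $K$ devices, where device $k$ drops rows and columns at rate $\gamma_k$. Its generalization analysis replaces the masks by a ridge penalty proportional to $2\gamma_k-\gamma_k^2$. This paper determines what the masks themselves achieve. The setting is a wide linearized layer with squared loss, bounded data, a bounded low-rank target, and a fixed lower bound on the sensitivity of each weight. The masks guarantee curvature of order only $\gamma_k^2$. Let $N$ be the sample size, and let $\Gamma_1$ and $\Gamma_2$ be the data-weighted mean and mean square of the rates. For rates at most $1/2$ and $N\Gamma_2$ at least logarithmic in the problem size, the minimizer of the expected masked loss has worst-case excess risk $\Theta(\Gamma_1+1/(N\Gamma_2))$. The lower bound holds at every stationary point and every adapter rank. With equal local sample sizes, the best attainable order is $N^{-1/3}$ for a common rate, $(KN)^{-1/3}+N^{-1/2}$ for fixed per-device rates, and $N^{-1/2}$ for randomized rates. Dropout should therefore be concentrated on few devices or rounds, whereas the FedLoDrop design objective spreads it evenly. The same construction shows that the stability and generalization bounds for the ridge surrogate do not transfer to masked training.

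**Index Terms:** Federated learning, low-rank adaptation, dropout, excess risk, lower bounds.

## I. Introduction

Low-rank adaptation (LoRA) fine-tunes a pre-trained model by adding a trainable product $BA$ to a frozen weight matrix [2]. Lin et al. [3] proposed to control its overfitting by dropping rows of $B$ and columns of $A$. In a federated system, these masks also shorten the messages between the server and the devices. Xie et al. [1] built FedLoDrop on this observation. They assign each device its own rate and choose the rates by minimizing an objective derived from a generalization bound.

Both analyses use the same modeling step. An entry of $BA$ is dropped with probability $2\gamma-\gamma^2$, so masked training is replaced by unmasked training with the penalty $\lambda(2\gamma-\gamma^2)\|BA\|_F^2$. Pointwise hypothesis stability (PHS) [4] then gives a generalization bound. Suppose that the local Hessians are singular, the local datasets have equal size, and the other coefficients are treated as constants. The design objective of [1] then has the form

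$$
\frac1K\sum_{k}\gamma_k+\Big(\frac1N\sum_k\frac{1}{2\gamma_k-\gamma_k^2}\Big)^{1/2}. \tag{1}
$$

It is minimized by equal rates, and its minimum has order $(K/N)^{1/3}$. However, the penalty depends only on the marginal law of each mask entry. It cannot distinguish row–column masks from independent entrywise masks.

Several works describe the penalty that masks induce. Independent feature dropout in linear regression gives a data-dependent ridge penalty [5], [6]. Jain et al. [7] derived strong convexity and risk bounds for feature dropout from a lower bound on the diagonal of the feature second-moment matrix, and we use an assumption of the same kind. Pal et al. [8] expressed the penalty of correlated hidden-unit masks through their covariance, which is the idea behind the first part of our Lemma 1. The product of two ridge-shifted matrices that appears in that lemma also occurs in two-step kernel ridge regression [9].

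More recently, Yan et al. [10] showed that federated averaging weakens the penalty from masking *updates*. Width-dependent sample complexity bounds for LoRA were given in [11]. Random dropout rates have been tried empirically [12]. To our knowledge, none of these works gives a risk lower bound for row–column dropout or determines its dependence on per-device rates.

This paper does both for linearized least squares, under Assumptions 1–3 below. In the following summary, the sensitivity parameter is fixed, the layer is wide, and rates are at most $1/2$.

- **Curvature of the Masks:** The smallest eigenvalue of the mask covariance is $\gamma^2(1-\gamma)^2$. The worst-case bias is of first order in $\gamma$, but the protection against noise is of second order.

- **Matching Risk Bounds:** For every rate profile above a logarithmic threshold, the worst-case excess risk of the masked minimizer is $\Theta(\Gamma_1+1/(N\Gamma_2))$. The upper bound allows heterogeneous devices. The lower bound needs only identically distributed data and a rank-one target, and it covers all stationary points.

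- **Limits of the Ridge Surrogate:** At a small common rate, the PHS and the generalization gap can both be $\Omega(\min\{1,1/(N\gamma^2)\})$, with bounded losses. At $\gamma=N^{-1/2}$ the gap is constant, while the surrogate bound is $O(N^{-1/4})$ for fixed $K$ and $\lambda$.

- **Optimal Dropout Allocation:** For equal local sample sizes and $K=O(\sqrt N)$, the best fixed rates give order $(KN)^{-1/3}$. The value of (1) can thus be improved by a factor of order $K^{2/3}$ and no more. Randomized rates reach $N^{-1/2}$, which no learner can improve.

## II. Framework of Masked Fine-tuning

### A. Learning Model

The adapter is $W=BA$, with $B\in\mathbb R^{n_1\times r}$, $A\in\mathbb R^{r\times n_2}$, $r\ge1$ and $n_1,n_2\ge2$. Write $d=n_1n_2$.

A sample is a pair $z=(\mathcal X,y)$. The linear map $\mathcal X$ represents the Jacobian of the network's vector of outputs with respect to the adapted matrix, and $y$ is the residual of the pre-trained model. The loss is

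$$\ell(W;z)=\|\mathcal X(W)-y\|^2 .$$

Device $k$ holds $N_k$ samples from a law $P_k$, and all samples are independent. Put $N=\sum_kN_k$ and $p_k=N_k/N$, and let $k(i)$ be the device holding $z_i$. The population, empirical and excess risks are

$$
R(W)=\sum_kp_k\mathbb E_{P_k}\ell(W;z),\qquad \hat R(W)=\frac1N\sum_i\ell(W;z_i),\qquad \mathcal E(W)=R(W)-\min R .
$$

An *instance* is a collection $(P_k)$ satisfying the following assumptions.

**Assumption 1 (Bounded Data).** Every sample has $\|y\|\le1$ and $\|\mathcal X(W)\|\le\|W\|_F$ for all $W$.

**Assumption 2 (Weight Sensitivity).** Every sample has $\|\mathcal X(E)\|^2\ge h$ for every matrix unit $E$, where $0<h\le1/4$.

**Assumption 3 (Low-rank Target).** $R$ has a minimizer $W^*$ over all matrices with $\operatorname{rank}W^*\le r$ and $\|W^*\|_F\le1$.

Assumption 2 ensures that masking a weight has an effect, while allowing a singular Hessian. Together with Assumption 1, it requires at least $hd$ outputs per sample. We keep $h$ explicit, so $c$, $C$, $N_0$ and the constants in $\Theta(\cdot)$ are absolute.

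### B. Masked Objective

In each round, device $k$ draws a rate $\gamma_k$ from a prescribed law. It then uses the mask $M_k=uv^\top$, where the entries of $u$ and $v$ are independent $\mathrm{Bern}(1-\gamma_k)$ variables. The $K$ laws form a *profile*, which is *fixed* if every rate is deterministic. Unless stated otherwise, rates lie in $[0,1/2]$. Define

$$
s_k=\mathbb E[2\gamma_k-\gamma_k^2],\qquad \Gamma_1=\sum_kp_k\mathbb E\gamma_k,\qquad \Gamma_2=\sum_kp_k\mathbb E\gamma_k^2,\qquad \Phi=\Gamma_1+\frac1{hN\Gamma_2}.
$$

The expected masked loss is

$$
\hat L(W)=\frac1N\sum_i\mathbb E_{M_{k(i)}}\,\ell(M_{k(i)}\odot W;z_i). \tag{2}
$$

With one full-batch step per round, the aggregated, zero-padded gradient of FedLoDrop is an unbiased estimate of the gradient of $(B,A)\mapsto\hat L(BA)$. We call $W=BA$ a *stationary adapter* if this gradient vanishes at $(B,A)$.

Let $\hat W$ minimize $\hat L$ over matrices of rank at most $r$. By Lemma 1 below, it exists when $\Gamma_2>0$, and it is a stationary adapter. The *worst-case risk* of such a profile is $\sup\mathbb E\,\mathcal E(\hat W)$, with the supremum over all instances.

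**Remark 1.** Like the generalization analyses in [1] and [3], ours concerns the solutions of a training objective. No weight decay, norm constraint or early stopping is added, since the aim is to measure the regularization supplied by dropout.

## III. Theoretical Analysis

We first compute the curvature of the masks and derive an upper bound on the risk. We then construct instances that match it and apply them to stability.

### A. Curvature Induced by the Masks

**Lemma 1.** Let $M$ be a random binary mask, and let $\Sigma=\operatorname{Cov}(\operatorname{vec}M)$.

1. If every entry of $M$ has mean $1-s$ and $\Sigma\succeq\kappa I$ with $\kappa\ge0$, then
$$
h\kappa\|W\|_F^2\le\mathbb E\,\ell(M\odot W;z)-\ell((1-s)W;z)\le s\|W\|_F^2 .
$$
2. For row–column dropout at rate $\gamma$, $\lambda_{\min}(\Sigma)=\gamma^2(1-\gamma)^2$.
3. If $M=uv^\top$ for binary vectors with any joint law, then $\lambda_{\min}(\Sigma)\le4\,\mathbb E[\phi_u\phi_v]$, where $\phi_u$ and $\phi_v$ are the fractions of dropped rows and columns.

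*Proof.* See Appendix A.

Independent entrywise masks with the same marginals have $\Sigma=s(1-s)I$, where $s=2\gamma-\gamma^2$. The surrogate of [1] and [3] therefore has the right order for entrywise masks. Part 3 shows that correlating the row and column choices cannot recover this order while both dropped fractions stay of order $\gamma$.

### B. Upper Bounding the Excess Risk

**Theorem 1.** In (2), let device $k$ use any binary mask whose entries have mean $1-s_k\ge1/4$ and whose covariance is at least $\kappa_kI$, with $\kappa_k\ge0$. Put $\bar s=\sum_kp_ks_k$ and $\mu=h\sum_kp_k\kappa_k$. If $N\mu\ge48\ln(dN)$, then on every instance

$$
\mathbb E\,\mathcal E(\hat W)\le C\Big(\bar s+\frac1{N\mu}\Big).
$$

In particular, every row–column profile with rates at most $1/2$ and

$$hN\Gamma_2\ge192\ln(dN) \tag{3}$$

has worst-case risk at most $C\Phi$.

*Proof.* See Appendix B.

### C. Lower Bounding the Excess Risk

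Fix $0<\epsilon\le1/8$ and an integer $m\ge1$ with $n_2\ge2m+2$. Using standard basis vectors, define

$$
e_\pm=\frac{e_1\pm e_2}{\sqrt2}\in\mathbb R^{n_1},\qquad f_{j,\pm}=\frac{e_{2j+1}\pm e_{2j+2}}{\sqrt2}\in\mathbb R^{n_2},\qquad 0\le j\le m .
$$

For signs $\alpha,\beta$, let $w_j^{\alpha\beta}=e_\alpha^\top Wf_{j,\beta}$. These are orthonormal coordinates on the upper-left $2\times(2m+2)$ block of $W$. Write $x_0=w_0^{-+}$, and $x_j=w_j^{--}$ for $j\ge1$.

In the instance $\mathcal I(m,\epsilon)$, all devices have the same law. A sample draws a uniform index $J\in\{1,\dots,m\}$ and an independent uniform sign $\sigma$. Its outputs and labels are as follows.

| Role | Outputs | Label |
|---|---|---|
| Anchors | $w_0^{++}$, and $2\sqrt h\,w_j^{++}$ for $1\le j\le m$ | $0$ |
| Signal | $\sqrt\epsilon\,x_0$ | $\sqrt\epsilon$ |
| Noise | $x_J$ | $\sigma/2$ |
| Padding | each entry of $W$ outside the block | $0$ |

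The outputs are orthonormal functionals with weights at most one, and $\|y\|^2\le3/8$. This gives Assumption 1. Each entry of the block has coefficient $1/2$ in some $w_j^{++}$, which together with the padding gives Assumption 2. The risk has minimum $1/4$, attained at the rank-one matrix $W^*=e_-f_{0,+}^\top$, so Assumption 3 holds. Moreover,

$$
\mathcal E(W)\ge\epsilon(1-x_0)^2+V,\qquad V=\frac1m\sum_{j=1}^mx_j^2, \tag{4}
$$

with equality when the anchor and padding outputs vanish.

The signal coordinate leaks into an anchor when one of the two rows is dropped, so it is penalized at order $\gamma$. A noise coordinate leaks into an anchor only when a row and one of its two columns are dropped together, so it is penalized at order $\gamma^2$.

For $1\le j\le m$, define $T_j=\sum_{i:J_i=j}\sigma_i$ and $U_j=\sum_{i:J_i=j}s_{k(i)}\sigma_i$.

**Lemma 2.** On $\mathcal I(m,\epsilon)$, the following statements hold for every profile with rates at most $1/2$, every stationary adapter $W$ and every $t\in[0,1]$.

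1. If $\Gamma_1\ge\epsilon$, then $\mathcal E(tW)\ge\epsilon/576$.
2. Suppose that $320\le m\le N$. There is an event $\Omega$ of probability at least $4/5$, the same for all profiles, on which
$$mh\Gamma_2\le1,\qquad\|U\|_2\le\sqrt N/8 \tag{5}$$
imply $\mathcal E(tW)\ge10^{-5}\min\{\epsilon,m/N\}$.

*Proof.* See Appendix C.

The factor $t$ covers the usual shrinking of weights at test time. It also covers the expected prediction of the test-time mask ensemble in [3].

**Theorem 2.** Let $N\ge320$ and $n_2\ge2N+2$. For every profile with rates at most $1/2$, there is an instance with identically distributed data and a rank-one target on which, with probability at least $7/10$, every stationary adapter satisfies

$$\mathcal E(W)\ge c\min\{1,\Phi\}.$$

Consequently, under (3), the worst-case risk is $\Theta(\Phi)$ for every rank $r\ge1$.

*Proof.* See Appendix D.

The instance in Theorem 2 depends on the profile. The next result gives a single instance that defeats all fixed profiles, even when the rates are chosen with knowledge of both the data and the true distribution.

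**Theorem 3.** Let the local sample sizes be equal, with $N\ge N_0$ and $K\le\sqrt{hN}$. Put $\epsilon=(hKN)^{-1/3}/64$ and $m=\lceil\epsilon N\rceil$, and let $n_2\ge2m+2$. On $\mathcal I(m,\epsilon)$, with probability at least $7/10$,

$$\mathcal E(tW)\ge c\,(hKN)^{-1/3}$$

simultaneously for all $\gamma\in[0,1/2]^K$, all corresponding stationary adapters $W$ and all $t\in[0,1]$.

*Proof.* See Appendix D.

With a common rate, (2) depends only on the pooled data. The case $K=1$ therefore gives the lower bound $c(hN)^{-1/3}$ for a common rate on any number of devices. For fixed $h$, a width of order $N^{2/3}$ suffices.

### D. Stability and the Generalization Gap

**Theorem 4.** Let $N\ge321$ and $n_2\ge2N+2$, and let all devices use a fixed rate $0<\gamma\le1/51$. Put $\psi=\min\{1,1/(hN\gamma^2)\}$. There is an instance with identically distributed data on which $\hat W$ and the leave-one-out minimizers $\hat W^{\setminus i}$ are unique and satisfy the following.

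1. On their convex hull, the loss of every possible sample is at most $3$ and is $4$-Lipschitz.
2. With probability at least $7/10$, $R(\hat W)-\hat R(\hat W)\ge c\psi$.
3. For a uniform index $i$, $\mathbb E\,|\ell(\hat W^{\setminus i};z_i)-\ell(\hat W;z_i)|\ge c\psi$.

*Proof.* See Appendix E.

**Remark 2.** The Hessian of this instance is singular. With bounded losses and constant confidence, the formulas in [1, Theorems 2 and 3] give PHS $O(K/(\lambda\gamma N))$ and gap $O(N^{-1/2}+\sqrt{K/(\lambda\gamma N)})$. Fix $K$, $\lambda$ and $h$, and take $\gamma=N^{-1/2}$. Both expressions tend to zero, while both quantities in Theorem 4 stay above a constant. This does not contradict results about the ridge problem. It shows that they cannot be read as guarantees for masked training with a fixed $\lambda$. The same applies to [3], which is the case $K=1$.

## IV. Optimized Dropout Allocation

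Throughout this section, the local sample sizes are equal and $n_2\ge2N+2$.

### A. Best Attainable Risk

**Theorem 5.** Suppose that $(hN)^{1/3}\ge768\ln(dN)$. For rates at most $1/2$, the smallest worst-case risk in each class of profiles is as follows.

| Profiles | Smallest worst-case risk |
|---|---|
| One common fixed rate | $\Theta\big((hN)^{-1/3}\big)$ |
| Fixed per-device rates | $\Theta\big((hKN)^{-1/3}+(hN)^{-1/2}\big)$ |
| Randomized rates | $\Theta\big((hN)^{-1/2}\big)$ |

*Proof.* A common rate has $\Gamma_2=\Gamma_1^2$, a fixed profile has $\Gamma_2\le K\Gamma_1^2$, and every profile has $\Gamma_2\le\Gamma_1$. These relations bound $\Phi$ below by $(hN)^{-1/3}$, $(hKN)^{-1/3}$ and $(hN)^{-1/2}$, respectively. Theorem 2 gives the lower bounds.

For the upper bounds, use the following profiles.

- *Common rate:* take $\gamma=\frac12(hN)^{-1/3}$.
- *Fixed rates, $K\le\sqrt{hN}$:* give one device the rate $\frac12(K^2/(hN))^{1/3}$ and the others zero. Then $\Gamma_1=\frac12(hKN)^{-1/3}$ and $hN\Gamma_2=\frac14(hKN)^{1/3}$.
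- *Fixed rates, $K>\sqrt{hN}$:* give $\lceil K/\sqrt{hN}\rceil$ devices the rate $1/2$ and the others zero.
- *Randomized rates:* let each device use the rate $1/2$ with probability $(hN)^{-1/2}$, and zero otherwise.

The last two profiles have $\Gamma_1\le(hN)^{-1/2}$ and $hN\Gamma_2\ge\frac14\sqrt{hN}$. All four satisfy (3), so Theorem 1 applies. ∎

Theorem 1 also gives $O((hN)^{-1/2})$ for independent entrywise masks with drop probability $(hN)^{-1/2}$. The slower exponent at a common rate is therefore due to the row–column structure.

**Proposition 1.**

1. For a fixed profile in $[0,1)^K$, let $S=\{k:\gamma_k>1/2\}$. On some instance, possibly heterogeneous, every stationary adapter has $\mathcal E(W)\ge|S|/(36K)$.
2. Every estimator of $W^*$ has expected excess risk at least $1/(96\sqrt N)$ on some instance.

*Proof.* See Appendix F.

Note that $1/K\ge(hKN)^{-1/3}$ when $K\le\sqrt{hN}$. Hence, for fixed $h$, allowing rates above $1/2$ changes none of the three orders in Theorem 5, and the last order is optimal among all estimators.

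### B. Allocation Under Resource Limits

Once the subcarriers are assigned, the latency and energy constraints of [1] impose a lower limit on each device's rate. Suppose that these limits satisfy $1/2\ge\underline\gamma_1\ge\dots\ge\underline\gamma_K\ge0$.

**Proposition 2.** Among fixed profiles with $\underline\gamma_k\le\gamma_k\le1/2$, the function $\Phi$ has a minimizer of the form

$$(\tfrac12,\dots,\tfrac12,\gamma_j,\underline\gamma_{j+1},\dots,\underline\gamma_K).$$

*Proof.* Fix a feasible total $\tau=\sum_k\gamma_k$. Starting from the lower limits, raise the rates to $1/2$ in index order until the total is $\tau$. This gives a vector of the stated form.

In any feasible vector with total $\tau$, the $l$ largest entries sum to at most $\min\{l/2,\ \tau-\sum_{k>l}\underline\gamma_k\}$. The constructed vector attains this bound for every $l$, so it majorizes all the others. It therefore maximizes $\Gamma_2$ at the given $\Gamma_1$. Optimizing over $\tau$ proves the claim. ∎

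Thus any dropout beyond what the network requires should go first to the devices that already drop the most. Objective (1) does the opposite, since by convexity it raises the smallest rates first.

## V. Conclusion

For linearized least squares, this paper determined the worst-case risk of row–column dropout up to absolute constants, for all profiles with rates at most $1/2$ that satisfy (3). The mean rate controls the bias, and the mean square rate controls the fitting of noise. For a fixed number of devices, fixed rates cannot improve the exponent $1/3$ suggested by the FedLoDrop objective. Unequal rates improve the dependence on $K$, and randomized rates reach the optimal exponent $1/2$. The upper bounds concern global minimizers, and the lower bounds concern stationary points. Finite-round guarantees and nonlinear networks remain open.

## Appendix A: Proof of Lemma 1

Let $H_z$ be the matrix of $\mathcal X^*\mathcal X$, and let $w=\operatorname{vec}W$. The difference in part 1 equals

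$$
\mathbb E\|\mathcal X((M-\mathbb EM)\odot W)\|^2=w^\top(\Sigma\odot H_z)w .
$$

By Assumption 1, the left side is at most $s(1-s)\|W\|_F^2$. The Schur product theorem gives $(\Sigma-\kappa I)\odot H_z\succeq0$. Hence $\Sigma\odot H_z\succeq\kappa\operatorname{diag}(H_z)\succeq h\kappa I$.

For part 2, put $q=1-\gamma$, and let $O$ denote an all-ones matrix. We have $\mathbb Euu^\top=q^2O+q\gamma I$, and likewise for $v$. Therefore

$$\Sigma=q^3\gamma(O\otimes I+I\otimes O)+q^2\gamma^2I .$$

The first term is positive semidefinite and vanishes on matrices with zero row and column sums. This proves part 2.

Let $\Pi$ project orthogonally onto those matrices. Its rank is $(n_1-1)(n_2-1)\ge d/4$, and $\Pi(uv^\top)=\Pi((\mathbf 1-u)(\mathbf 1-v)^\top)$. Thus

$$
\tfrac d4\lambda_{\min}(\Sigma)\le\operatorname{tr}(\Pi\Sigma)\le\mathbb E\|\Pi M\|_F^2\le d\,\mathbb E[\phi_u\phi_v].\qquad∎
$$

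## Appendix B: Proof of Theorem 1

We identify matrices with vectors. Put $\Delta=\hat W-W^*$ and $\xi_i=y_i-\mathcal X_iW^*$, and define

$$
G=\frac1N\sum_i\mathcal X_i^*\xi_i,\qquad\hat H=\frac1N\sum_iH_{z_i},\qquad H=\mathbb E\hat H .
$$

Since $\nabla R(W^*)=0$, we have $\mathbb EG=0$ and $\mathcal E(\hat W)=\Delta^\top H\Delta$. The vectors $\mathcal X_i^*\xi_i$ are independent and have norm at most $2$. Hence $\|G\|\le2$ and $\mathbb E\|G\|^2\le4/N$. Also $\kappa_k\le s_k$, so $\mu\le\bar s\le1$.

### A. A Deterministic Inequality

Fix a sample $i$, write $s=s_{k(i)}$, and put $\rho_i=sy_i-(2s-s^2)\mathcal X_iW^*$. Then $\|\rho_i\|\le3s$, and

$$
\begin{aligned}
&\ell((1-s)\hat W;z_i)-\ell((1-s)W^*;z_i)\\
&\quad=(1-s)^2\|\mathcal X_i\Delta\|^2-2\langle\mathcal X_i\Delta,\xi_i\rangle+2\langle\mathcal X_i\Delta,\rho_i\rangle\\
&\quad\ge\tfrac1{32}\|\mathcal X_i\Delta\|^2-2\langle\mathcal X_i\Delta,\xi_i\rangle-288s .
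\end{aligned}
$$

The last step uses $(1-s)^2\ge1/16$ and $2\langle x,\rho\rangle\ge-\|x\|^2/32-32\|\rho\|^2$.

Average over $i$ and apply Lemma 1. Since $\hat L(\hat W)\le\hat L(W^*)$,

$$
0\ge\tfrac1{32}\Delta^\top\hat H\Delta-2\langle G,\Delta\rangle+\mu\|\hat W\|^2-289\bar s .
$$

Now use $\|\hat W\|^2\ge\frac12\|\Delta\|^2-1$ and $2\langle G,\Delta\rangle\le\frac\mu4\|\Delta\|^2+\frac4\mu\|G\|^2$. This gives

$$
\tfrac1{32}\Delta^\top\hat H\Delta+\tfrac\mu4\|\Delta\|^2\le Z:=290\bar s+\tfrac4\mu\|G\|^2 . \tag{6}
$$

### B. Passing to the Population Risk

We use the following form of the matrix Chernoff inequality [13, Theorem 1.1]. If $Y_i$ are independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le L$ and $\sum_i\mathbb EY_i=I$, then

$$\Pr\Big[\lambda_{\min}\Big(\sum_iY_i\Big)\le\tfrac12\Big]\le de^{-1/(8L)}.$$

Apply it with $L=2/(N\mu)$ to

$$Y_i=\tfrac1N(H+\mu I)^{-1/2}(H_{z_i}+\mu I)(H+\mu I)^{-1/2}.$$

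Outside an event of probability at most $de^{-N\mu/16}\le N^{-3}$, we obtain $H\preceq2(\hat H+\mu I)$. Then (6) gives $\mathcal E(\hat W)\le64Z$.

On the exceptional event, (6) still gives

$$\mathcal E(\hat W)\le\|\Delta\|^2\le4Z/\mu\le1224/\mu^2\le1224N^2.$$

Therefore

$$
\mathbb E\,\mathcal E(\hat W)\le64\Big(290\bar s+\frac{16}{N\mu}\Big)+\frac{1224}N,
$$

which proves the first claim.

For a row–column profile, the law of total covariance and Lemma 1 allow $\kappa_k=\mathbb E[\gamma_k^2(1-\gamma_k)^2]\ge\mathbb E\gamma_k^2/4$. Thus $\mu\ge h\Gamma_2/4$. Since $s_k\le3/4$ and $\bar s\le2\Gamma_1$, the second claim follows. ∎

## Appendix C: Proof of Lemma 2

### A. The Masked Objective

For a rate $\gamma$, put $q=1-\gamma$, $a=q(1-\gamma/2)$ and $b=q\gamma/2$. For a function $F$ of the rate, write $\operatorname{av}[F]=\sum_kp_k\mathbb EF(\gamma_k)$.

With $D=\operatorname{diag}(u)$,

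$$
\mathbb E[De_\alpha]=qe_\alpha,\qquad\mathbb E[De_\alpha e_\alpha^\top D]=a\,e_\alpha e_\alpha^\top+b\,e_{-\alpha}e_{-\alpha}^\top .
$$

The same identities hold for each column pair. The masked value of $w_j^{\alpha\beta}$ therefore has mean $q^2w_j^{\alpha\beta}$ and second moment

$$
a^2(w_j^{\alpha,\beta})^2+ab\,(w_j^{-\alpha,\beta})^2+ab\,(w_j^{\alpha,-\beta})^2+b^2(w_j^{-\alpha,-\beta})^2 .
$$

The padding contributes $\operatorname{av}[q^2]$ times the sum of the squared entries outside the block.

Let $\omega_\rho=W^\top e_\rho$ for $\rho\in\{+,-,3,\dots,n_1\}$. It follows that

$$
\hat L(W)=\sum_\rho\omega_\rho^\top Q_\rho\omega_\rho-2g^\top\omega_-+\text{const}, \tag{7}
$$

where $g=g_0f_{0,+}+\sum_{j\ge1}g_jf_{j,-}$. Each $Q_\rho$ is positive semidefinite and is diagonal in the basis formed by the $f_{j,\pm}$ and the remaining standard vectors.

Write $\Lambda_j$ for the coefficient of $x_j^2$, and let $\nu_j=|\{i:J_i=j\}|$. For the signal coordinate,

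$$
\Lambda_0=\epsilon\operatorname{av}[a^2]+\operatorname{av}[ab],\qquad g_0=\epsilon\operatorname{av}[q^2]. \tag{8}
$$

For $j\ge1$,

$$
\Lambda_j=\frac1N\sum_{i:J_i=j}\mathbb E\,a(\gamma_{k(i)})^2+4h\operatorname{av}[b^2]\le\frac{\nu_j}N+h\Gamma_2,\qquad g_j=\frac{T_j-U_j}{2N}. \tag{9}
$$

### B. Stationary Adapters

Put $\zeta_\rho=B^\top e_\rho$, so that $\omega_\rho=A^\top\zeta_\rho$. For $\rho\ne-$, stationarity in $\zeta_\rho$ gives $AQ_\rho\omega_\rho=0$. Multiplying by $\zeta_\rho^\top$ gives $\omega_\rho^\top Q_\rho\omega_\rho=0$, and hence $Q_\rho\omega_\rho=0$.

Stationarity in $A$ now reads $\zeta_-(Q_-\omega_--g)^\top=0$. One of the two factors must vanish. Thus, at any rank, either $x_0=0$ or

$$\Lambda_jx_j=g_j\quad\text{for all }0\le j\le m. \tag{10}$$

If $x_0=0$, then $\mathcal E(tW)\ge\epsilon$ by (4), and both claims hold. Assume (10) from now on.

### C. The Signal Coordinate

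We have $q^2-a^2\le q^2\gamma\le4ab$. Since $\epsilon\le1/8$, equations (8) and (10) give $x_0\ge0$ and

$$
1-x_0=\frac{\operatorname{av}[ab]-\epsilon\operatorname{av}[q^2-a^2]}{\Lambda_0}\ge\frac{\operatorname{av}[ab]}{2(\epsilon+\operatorname{av}[ab])}\ge0 . \tag{11}
$$

For $\gamma\le1/2$, we have $ab\ge3\gamma/32\ge\gamma/11$. If $\Gamma_1\ge\epsilon$, then $1-tx_0\ge1-x_0\ge1/24$. Together with (4), this proves part 1.

### D. The Noise Coordinates

Let $\Omega$ be the event that

$$\|T\|_1\ge\tfrac14\sqrt{mN}\qquad\text{and}\qquad\sum_j\nu_j^2\le20N^2/m .$$

Put $\nu=N/m\ge1$. Then $\mathbb ET_j^2=\nu$ and $\mathbb ET_j^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives

$$\mathbb E|T_j|\ge(\mathbb ET_j^2)^{3/2}(\mathbb ET_j^4)^{-1/2}\ge\sqrt\nu/2,$$

so $\mathbb E\|T\|_1\ge\frac12\sqrt{mN}$. Replacing one sample changes $\|T\|_1$ by at most $2$, so its variance is at most $2N$ by the Efron–Stein inequality. By Chebyshev's inequality, the first condition fails with probability at most $32/m\le1/10$.

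Next, $\mathbb E\sum_j\nu_j^2\le N+N^2/m\le2N^2/m$. By Markov's inequality, the second condition fails with probability at most $1/10$. Hence $\Pr(\Omega)\ge4/5$.

On $\Omega$, conditions (5) and (9) give

$$
\sum_{j\ge1}|g_j|\ge\frac{\|T\|_1-\sqrt m\|U\|_2}{2N}\ge\frac1{16}\sqrt{\frac mN},\qquad\sum_{j\ge1}\Lambda_j^2\le\frac{42}m .
$$

By (10) and Cauchy–Schwarz, $(\sum_{j\ge1}|g_j|)^2\le42V$. Therefore

$$V\ge\frac m{10752\,N}. \tag{12}$$

If $t\le1/2$, then (4) and (11) give $\mathcal E(tW)\ge\epsilon/4$. Otherwise $\mathcal E(tW)\ge V/4$. This proves part 2. ∎

## Appendix D: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Suppose first that $\Gamma_2>1/2560$ or $\Gamma_1\ge1/(hN\Gamma_2)$. Since $\Gamma_1\ge\Gamma_2$, either condition gives $\Gamma_1\ge\min\{1,\Phi\}/2560$. Take $m=1$ and $\epsilon=\min\{\Gamma_1,1/8\}\ge\Gamma_1/4$. Part 1 of Lemma 2 proves the claim.

Otherwise, take $\epsilon=1/8$ and $m=\min\{N,\lfloor1/(h\Gamma_2)\rfloor\}$, reading $1/0$ as infinity. Then $m\ge320$, $mh\Gamma_2\le1$ and $m/N\ge\frac14\min\{1,\Phi\}$.

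Independence of the signs gives $\mathbb E\|U\|_2^2=\sum_is_{k(i)}^2\le4N\Gamma_2$. Hence

$$\Pr[\|U\|_2>\sqrt N/8]\le256\,\Gamma_2\le1/10 . \tag{13}$$

Part 2 of Lemma 2 therefore applies with probability at least $7/10$.

Under (3) we have $\Phi\le1$, so Theorem 1 gives the final assertion. ∎

### B. Proof of Theorem 3

We have $\epsilon\le1/64$ and $\epsilon N\ge\sqrt N/64$. For $N_0$ large enough, $320\le m\le2\epsilon N\le N$.

Let $T^{(k)}$ be the contribution of device $k$ to $T$, so that $U=\sum_ks_kT^{(k)}$. Since $\mathbb E\sum_k\|T^{(k)}\|_2^2=N$, the event

$$\Omega\cap\Big\{\sum_k\|T^{(k)}\|_2^2\le10N\Big\}$$

has probability at least $7/10$. It does not depend on the rates.

On this event, consider any $\gamma\in[0,1/2]^K$. If $\Gamma_1\ge\epsilon$, apply part 1 of Lemma 2. Otherwise $\Gamma_2\le K\Gamma_1^2\le K\epsilon^2$, so

$$mh\Gamma_2\le2hKN\epsilon^3\le1.$$

Furthermore,

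$$
\Big(\sum_ks_k^2\Big)^{1/2}\le2K\Gamma_1\le\frac1{32}\Big(\frac{K^2}{hN}\Big)^{1/3}\le\frac1{32}.
$$

Cauchy–Schwarz gives $\|U\|_2\le\sqrt{10N}/32\le\sqrt N/8$. Part 2 of Lemma 2 now gives $\mathcal E(tW)\ge10^{-5}\epsilon$. ∎

## Appendix E: Proof of Theorem 4

Use $\mathcal I(m,\epsilon)$ with $\epsilon=1/8$ and $m=\min\{N-1,\lfloor1/(h\gamma^2)\rfloor\}\ge320$. By Lemma 1, $\hat L$ is strictly convex. By (7), its unconstrained minimizer has no nonzero coordinates other than $x_0,\dots,x_m$. It has rank one, so it is the unique $\hat W$.

By (8) and (11), $x_0$ lies in $[0,1]$ and depends on neither the data nor the sample size. For $j\ge1$,

$$x_j=\frac{q^2T_j}{2(a^2\nu_j+4hb^2N)} .$$

Since $q^2\le2a^2$ and $|T_j|\le\nu_j$, we have $|x_j|\le1$ and $\nu_j|x_j|\le|T_j|$. The same statements hold after one sample is removed.

At each of these minimizers, every loss is at most $1/8+(3/2)^2<3$. By convexity, this bound holds on their convex hull. There the gradient has norm at most $2\sqrt3<4$, which proves part 1.

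The coordinate $x_j$ has the sign of $T_j$, so

$$
\hat R(\hat W)=\tfrac14+\epsilon(1-x_0)^2+\frac1N\sum_{j\ge1}x_j(\nu_jx_j-T_j)\le\tfrac14+\epsilon(1-x_0)^2 . \tag{14}
$$

On the other hand, $R(\hat W)=\frac14+\epsilon(1-x_0)^2+V$. The gap is therefore at least $V$. Since $\gamma^2\le1/2560$, inequalities (12) and (13) prove part 2.

Finally, $z_i$ is independent of $\hat W^{\setminus i}$. The expectation in part 3 is thus at least $\mathbb ER(\hat W^{\setminus i})-\mathbb E\hat R(\hat W)$. By (14), this is at least the expectation of $V$ for a sample of size $N-1$. Inequalities (12) and (13), applied at that size, prove part 3. ∎

## Appendix F: Proof of Proposition 1

### A. Rates Above One Half

Assume that $S$ is nonempty. Modify $\mathcal I(1,1/16)$ by setting the signal output and its label to zero on every device outside $S$. Assumptions 1–3 still hold.

The derivations of (7) and (10) did not restrict the rates. For $\gamma>1/2$, we have $ab\ge3q^2/16$. Every stationary adapter therefore has either $x_0=0$ or

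$$
x_0=\frac{\frac1{16}\sum_{k\in S}p_kq_k^2}{\frac1{16}\sum_{k\in S}p_ka_k^2+\operatorname{av}[ab]}\le\frac13 ,
$$

where $q_k$ and $a_k$ are the values at $\gamma_k$. Its excess risk is at least $\frac{|S|}K\cdot\frac1{16}\cdot\frac49=\frac{|S|}{36K}$.

### B. Arbitrary Estimators

This is a standard application of Assouad's method [14]. Put $m=\lceil\sqrt N\rceil$ and $\delta=1/(4\sqrt m)$, and draw $\theta$ uniformly from $\{\pm1\}^m$. In the construction of Section III-C, remove the signal output. Give the output $x_J$ a label in $\{\pm1\}$ with mean $\delta\theta_J$.

The target $\delta e_-(\sum_j\theta_jf_{j,-})^\top$ has rank one and norm $1/4$, so this is an instance. Moreover,

$$\mathcal E(W)\ge\frac1m\sum_j(x_j-\delta\theta_j)^2.$$

The data laws for two vectors $\theta$ that differ in one coordinate have Kullback–Leibler divergence

$$\frac Nm\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3N\delta^2}m\le\frac3{16}.$$

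By Pinsker's inequality, their total variation distance is at most $1/3$. Every estimator therefore has $x_j\theta_j\le0$ with probability at least $1/3$, for each $j$. Its excess risk, averaged over $\theta$ and the data, is at least $\delta^2/3=1/(48m)\ge1/(96\sqrt N)$. ∎
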